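\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\WW}{\mathbf{W}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\HG}{\mathbf{H}^1_\Gamma}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\dn}{\partial_{\nn}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\intO}[1]{\int_{\Omega}{#1}\,dx}
\newcommand{\intS}[1]{\int_{\Sigma}{#1}\,d\sigma}

\title{A short proof of the shape gradient formula for the coupled complex
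boundary method in the exterior Bernoulli problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The coupled complex boundary method solves the exterior Bernoulli problem by
minimizing the $L^2$ norm of the imaginary part of the solution to a complex Robin
problem. Rabago (2022) obtained the shape gradient of this cost on
$\mathcal{C}^{1,1}$ domains. We give a shorter proof of his theorem, valid in every
dimension $d\geq2$ and for $\mathcal{C}^1$ deformation fields. The cost is a
stationary value of a Lagrangian, and one application of the chain rule turns the
derivative of that Lagrangian into a boundary integral. No equation for a derivative
of the state, no distributed form of the gradient, and no Rellich-type identity is
needed. The same step yields the shape Hessian at a solution of the Bernoulli problem,
together with its compactness.
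\end{abstract}

\section{Introduction}

Consider a bounded annular domain $\Omega\subset\R^d$, $d\geq2$, lying between a
fixed inner boundary $\Gamma$ and a disjoint outer boundary $\Sigma$, with outward
unit normal $\nn$. Given $\lambda<0$, the exterior Bernoulli problem asks for a
position of $\Sigma$ at which the overdetermined system
\begin{equation}\label{eq:bernoulli}
 -\Delta u=0\ \text{in }\Omega,\qquad u=1\ \text{on }\Gamma,\qquad
 u=0\ \text{ and }\ \dn u=\lambda\ \text{on }\Sigma
\end{equation}
has a solution; see \cite{FR} for background.

The \emph{coupled complex boundary method} (CCBM) of Cheng et al.\ \cite{CGHZ} merges
two boundary conditions into one complex Robin condition. Rabago \cite{R} applied it
to \eqref{eq:bernoulli}. His main theorem \cite[Thm.~3.5]{R} states that the
resulting cost is continuously differentiable along deformations of a
$\mathcal{C}^{1,1}$ domain, and expresses the derivative as an integral over $\Sigma$.

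The rigorous derivations of such formulas that we know follow one of two routes. The
first goes through the boundary value problem for the shape derivative of the state,
as in \cite[Appendix~A]{R}, where $\Omega$ is assumed to be $\mathcal{C}^{2,1}$. The
second computes a \emph{distributed} derivative, a volume integral involving the
Jacobian of the deformation field, and then converts it to boundary form. In the main
proof of \cite{R}, the distributed derivative comes from the equation for the material
derivative, and the conversion uses a Rellich-type identity \cite[Lem.~3.6]{R}. The
rearrangement method \cite{IKP}, recently applied to a related CCBM problem in
\cite{ECAR}, bypasses the material derivative but retains the conversion
\cite[Lem.~3.5]{ECAR}. The Lagrangian frameworks of \cite{LS,LLN} also lead first to
the distributed derivative. They convert it by means of a tensor representation and
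the structure theorem, for $\mathcal{C}^2$ boundaries
\cite[Prop.~3.3, Cor.~3.5]{LS}. C\'ea's method \cite{C} reaches the boundary form
directly, but it is formal, since it presupposes the shape derivatives of the state
and the adjoint; see the discussion in \cite[Sec.~1]{LLN}.

In this note we prove the theorem without computing either the distributed derivative
or a derivative of the state. The key step is Lemma~\ref{lem:key}, an identity for
\emph{arbitrary} pairs of $H^2$ functions. Because no equation is imposed on the pair,
it suffices to check the identity for smooth functions, and for those it is the chain
rule.

The ingredients are classical. Differentiating a Lagrangian with its arguments held
fixed is C\'ea's idea \cite{C}; compare the function space embedding technique in
\cite[Chap.~10]{DZ}. Lemma~\ref{lem:state} and the first step in the proof of
Theorem~\ref{thm:main} are the usual Lagrangian argument, as in \cite[Thm.~1]{LLN}.
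Lemma~\ref{lem:key} is an inner-variation identity of the kind that goes back to
Noether \cite{N}. What we add is the way these are combined, which makes C\'ea's
short computation a complete proof under the hypotheses of \cite{R}.

Section~\ref{sec:ccbm} recalls the formulation and explains the idea of the proof.
Section~\ref{sec:shape} proves the theorem. Section~\ref{sec:hessian}, which is not
needed for the theorem, recovers the results of \cite{R} on the shape Hessian at a
solution. Section~\ref{sec:end} concludes.

\section{CCBM in the shape optimization setting}\label{sec:ccbm}

\subsection{Formulation and notation}

Throughout, $\Omega$ is connected and of class $\mathcal{C}^{1,1}$. Thus $\nn$ is
Lipschitz, and the mean curvature $\kappa=\dv_\Sigma\nn$ belongs to
$L^\infty(\Sigma)$. We write $\HH^m=H^m(\Omega;\C)$ and
$\HG=\{v\in\HH^1 : v=0\text{ on }\Gamma\}$. Subscripts $1$ and $2$ denote real and
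imaginary parts, and the dot product involves no conjugation. All Fr\'echet
derivatives are taken over $\R$.

The \emph{state} $u=u_1+iu_2$ and the \emph{adjoint state} $p=p_1+ip_2$ solve
\begin{align}
 -\Delta u&=0\ \text{in }\Omega, & u&=1\ \text{on }\Gamma, &
 \dn u+iu&=\lambda\ \text{on }\Sigma,\label{eq:state}\\
 -\Delta p&=u_2\ \text{in }\Omega, & p&=0\ \text{on }\Gamma, &
 \dn p-ip&=0\ \text{on }\Sigma,\label{eq:adjoint}
\end{align}
and the cost is
\[
 J(\Omega)=\frac12\intO{u_2^2}.
\]
It vanishes exactly when \eqref{eq:bernoulli} is solvable on $\Omega$. With
$a(\varphi,\psi)=\intO{\nabla\varphi\cdot\nabla\overline\psi}
+i\intS{\varphi\overline\psi}$, the weak formulations are: $u\in1+\HG$, $p\in\HG$, and
\begin{equation}\label{eq:weak}
 a(u,k)=\lambda\intS{\overline k},\qquad a(h,p)=\intO{u_2\,h}
 \qquad\text{for all }h,k\in\HG.
\end{equation}
Since $\re a(v,v)=\|\nabla v\|_{L^2(\Omega)}^2$, both problems are well posed by the
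Poincar\'e inequality and the Lax--Milgram lemma.

As in \cite{R}, we use standard elliptic regularity. A function $v\in\HH^1$ that is
constant on $\Gamma$, with $\Delta v\in L^2(\Omega)$ and $\dn v\in H^{1/2}(\Sigma)$,
belongs to $\HH^2$; see \cite[Sec.~2.4]{G}, applied near each of the two disjoint
boundaries. Hence $u,p\in\HH^2$.

\subsection{Motivation}

The cost is the value of a Lagrangian at its stationary point $(u,p)$. To first order,
it therefore does not matter how the arguments of the Lagrangian change while the
domain moves. If they follow the state, we obtain the cost. If they stay fixed in
space, we obtain integrals of fixed functions over moving sets, whose derivatives are
boundary integrals. The next section turns this observation into a proof.

\section{Shape derivatives}\label{sec:shape}

\subsection{Tools from shape calculus}

Let $\Theta$ be the Banach space of $\mathcal{C}^1$ fields $\theta:\R^d\to\R^d$ that
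vanish on $\Gamma$ and have finite norm $\|\theta\|=\sup(|\theta|+|D\theta|)$. For
$\|\theta\|<1/2$, the map $T_\theta=\id+\theta$ is a $\mathcal{C}^1$ diffeomorphism of
$\R^d$ that fixes $\Gamma$. We set
\[
 \Omega_\theta=T_\theta(\Omega),\qquad \Sigma_\theta=T_\theta(\Sigma),\qquad
 j(\theta)=J(\Omega_\theta).
\]
This setting contains the velocity method used in \cite{R}. Each field admitted there
extends to a compactly supported $\VV\in\Theta$. The flow $\Phi_t$ of such a field
satisfies $\partial_t\Phi_t=\VV\circ\Phi_t$ and
$\partial_tD\Phi_t=(D\VV\circ\Phi_t)D\Phi_t$. Hence $t\mapsto\Phi_t-\id$ is a
$\mathcal{C}^1$ curve in $\Theta$ that passes through $0$ with velocity $\VV$. We
write $\Omega_t=\Phi_t(\Omega)$ and $V_n=\VV\cdot\nn$.

Changing variables by $T_\theta$ produces the coefficients
\[
 I_\theta=\det DT_\theta,\qquad
 A_\theta=I_\theta\,DT_\theta^{-1}DT_\theta^{-\top},\qquad
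 B_\theta=I_\theta\,|DT_\theta^{-\top}\nn|
\]
in volume, Dirichlet, and surface integrals, respectively \cite[Chap.~9]{DZ}. They are
smooth functions of the matrix $D\theta(x)$ and of $\nn(x)$, so they are
$\mathcal{C}^\infty$ in $\theta$ for the supremum norm.

We also need Hadamard's formula, but only for fixed smooth integrands: for
$f,g\in\mathcal{C}^\infty(\R^d)$ and $\VV\in\Theta$,
\begin{equation}\label{eq:hadamard}
 \frac{d}{dt}\bigg|_{t=0}\bigg(\int_{\Omega_{t\VV}}f\,dx
 +\int_{\Sigma_{t\VV}}g\,d\sigma\bigg)=\intS{(f+\dn g+\kappa g)\,V_n}.
\end{equation}
We recall why $\mathcal{C}^{1,1}$ regularity suffices. Since
$I_{t\VV}=1+t\dv\VV+O(t^2)$ and $B_{t\VV}=1+t\dv_\Sigma\VV+O(t^2)$, the left side
equals $\intO{\dv(f\VV)}+\intS{(\dv_\Sigma(g\VV)+V_n\dn g)}$. Now apply the divergence
theorem in $\Omega$, and on $\Sigma$ in the form
$\intS{\dv_\Sigma X}=\intS{\kappa X\cdot\nn}$ for $\mathcal{C}^1$ fields $X$
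\cite{MS}. The latter holds because $X-(X\cdot\nn)\nn$ is a Lipschitz tangent field on
a closed hypersurface.

\subsection{The transported state and the Lagrangian}

Let $u^\theta$ be the state on $\Omega_\theta$ composed with $T_\theta$, and put
$a_\theta(\varphi,\psi)=\intO{A_\theta\nabla\varphi\cdot\nabla\overline\psi}
+i\intS{B_\theta\varphi\overline\psi}$. By change of variables, $u^\theta\in1+\HG$ is
characterized by
\begin{equation}\label{eq:transported}
 a_\theta(u^\theta,k)=\lambda\intS{B_\theta\overline k}\qquad\text{for all }k\in\HG.
\end{equation}

\begin{lemma}\label{lem:state}
The map $\theta\mapsto u^\theta-1\in\HG$ is $\mathcal{C}^\infty$ near $0$.
\end{lemma}

\begin{proof}
Equation \eqref{eq:transported} reads
$a_\theta(u^\theta-1,k)=(\lambda-i)\intS{B_\theta\overline k}$. By Riesz
representation, this is $M_\theta(u^\theta-1)=b_\theta$, where the bounded operator
$M_\theta$ on $\HG$ and the vector $b_\theta\in\HG$ are smooth in $\theta$. The
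operator $M_0$ is invertible by the Lax--Milgram lemma, and inversion is smooth on the
open set of invertible operators.
\end{proof}

For a pair $z=(\varphi,\psi)$ of complex functions, define the densities
\[
 f(z)=\tfrac12\varphi_2^2-\im(\nabla\varphi\cdot\nabla\overline\psi),\qquad
 g(z)=\im\big((\lambda-i\varphi)\overline\psi\big).
\]
For $z\in\HH^1\times\HH^1$, the \emph{Lagrangian} is
\begin{align}
 \LL(\theta,z)&=\int_{\Omega_\theta}f(z\circ T_\theta^{-1})\,dx
   +\int_{\Sigma_\theta}g(z\circ T_\theta^{-1})\,d\sigma\label{eq:L1}\\
 &=\frac12\intO{I_\theta\,\varphi_2^2}
   -\im\Big\{a_\theta(\varphi,\psi)-\lambda\intS{B_\theta\overline\psi}\Big\}.
   \label{eq:L2}
\end{align}
By \eqref{eq:L2}, $\LL$ is a continuous quadratic polynomial in $z$ whose coefficients
are smooth in $\theta$, so it is $\mathcal{C}^\infty$. By \eqref{eq:transported},
\begin{equation}\label{eq:value}
 j(\theta)=\LL\big(\theta,(u^\theta,q)\big)\qquad\text{for every }q\in\HG.
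\end{equation}
By \eqref{eq:L2} and the first equation in \eqref{eq:weak},
\begin{equation}\label{eq:dz}
 \partial_z\LL\big(0,(u,q)\big)[(h,k)]=\im\Big\{\intO{u_2\,h}-a(h,q)\Big\}
 \qquad\text{for all }q,h,k\in\HG.
\end{equation}

\subsection{Computing the shape gradient}

The following statement contains \cite[Thm.~3.5]{R}.

\begin{theorem}[Shape gradient of $J$]\label{thm:main}
Let $\Omega$ be of class $\mathcal{C}^{1,1}$. Then $j$ is $\mathcal{C}^\infty$ near
$0\in\Theta$, and $j'(0)[\VV]=\intS{G\,V_n}$ for all $\VV\in\Theta$, where
\begin{equation}\label{eq:G}
\begin{aligned}
 G=\tfrac12u_2^2-\big[&\nabla_\Sigma p_1\cdot\nabla_\Sigma u_2
   -\nabla_\Sigma p_2\cdot\nabla_\Sigma u_1\\
 &+p_1(\dn u_1+\kappa u_1)+p_2(\dn u_2+\kappa u_2)+\lambda\kappa p_2\big]
\end{aligned}
\end{equation}
and $u$, $p$ solve \eqref{eq:state}, \eqref{eq:adjoint}. In particular, along the flow
of any compactly supported $\VV\in\Theta$, the map $t\mapsto J(\Omega_t)$ is
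$\mathcal{C}^1$ near $0$, with derivative $dJ(\Omega)[\VV]=\intS{G\,V_n}$ at $0$.
\end{theorem}

The proof rests on the next lemma, in which $z$ is subject to no differential equation
and no boundary condition. We write
$\VV\cdot\nabla z=(\VV\cdot\nabla\varphi,\VV\cdot\nabla\psi)$. On $\Sigma$, the product
rule gives
$\dn g(z)=\im\big((\lambda-i\varphi)\dn\overline\psi-i\overline\psi\,\dn\varphi\big)$.

\begin{lemma}\label{lem:key}
For all $\VV\in\Theta$ and $z\in\HH^2\times\HH^2$,
\begin{equation}\label{eq:key}
 \partial_\theta\LL(0,z)[\VV]+\partial_z\LL(0,z)[\VV\cdot\nabla z]
 =\intS{\big(f(z)+\dn g(z)+\kappa g(z)\big)V_n}.
\end{equation}
\end{lemma}

\begin{proof}
Both sides are continuous in $z\in\HH^2\times\HH^2$. On the left,
$z\mapsto\VV\cdot\nabla z$ is bounded from $H^2$ to $H^1$. On the right, the integrand
is a quadratic polynomial, with bounded coefficients, in the $L^2(\Sigma)$ traces of
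$z$ and $\nabla z$. By density, we may assume $z\in\mathcal{C}_c^\infty(\R^d;\C^2)$.
Then \eqref{eq:L1} gives
\[
 \LL(t\VV,\,z\circ T_{t\VV})
 =\int_{\Omega_{t\VV}}f(z)\,dx+\int_{\Sigma_{t\VV}}g(z)\,d\sigma .
\]
The curve $t\mapsto z\circ T_{t\VV}$ is differentiable in
$\mathcal{C}^1(\overline\Omega;\C^2)$, with velocity $\VV\cdot\nabla z$ at $0$.
Differentiate at $t=0$, using the chain rule on the left and \eqref{eq:hadamard} on
the right.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $z=(u,p)$. By \eqref{eq:dz} and the second equation in \eqref{eq:weak}, the
derivative $\partial_z\LL(0,z)$ vanishes on $\HG\times\HG$. We use this fact twice.

First, \eqref{eq:value} with $q=p$ and Lemma~\ref{lem:state} show that $j$ is smooth
and that $j'(0)[\VV]=\partial_\theta\LL(0,z)[\VV]$. Second,
$\VV\cdot\nabla z\in\HG\times\HG$, because $u,p\in\HH^2$ and $\VV=0$ on $\Gamma$. So
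the second term in \eqref{eq:key} is zero, and
\[
 j'(0)[\VV]=\intS{\big(f(z)+\dn g(z)+\kappa g(z)\big)V_n}.
\]
On $\Sigma$ we have $\lambda-iu=\dn u$ and
$\nabla u\cdot\nabla\overline p=\nabla_\Sigma u\cdot\nabla_\Sigma\overline p
+\dn u\,\dn\overline p$. The terms $\dn u\,\dn\overline p$ in $f(z)$ and $\dn g(z)$
therefore cancel, leaving
\begin{equation}\label{eq:Gcomplex}
 f(z)+\dn g(z)+\kappa g(z)=\tfrac12u_2^2
 -\im\Big\{\nabla_\Sigma u\cdot\nabla_\Sigma\overline p
 +i(\dn u+\kappa u)\overline p-\lambda\kappa\overline p\Big\}.
\end{equation}
Written in real and imaginary parts, this is \eqref{eq:G}. The last assertion follows
by composing $j$ with the $\mathcal{C}^1$ curve $t\mapsto\Phi_t-\id$.
\end{proof}

\begin{remark}[Comparison with earlier proofs]
Of $A_\theta$ we used only that it is smooth in $\theta$. Its derivative, which is the
starting point of the distributed formulas in \cite{R,ECAR,LS,LLN}, is never computed.
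Consequently there are no interior terms to integrate by parts and cancel, no tensors
to identify, and no use of the structure theorem. The derivative of $u^\theta$ exists
by Lemma~\ref{lem:state}, but only its membership in $\HG$ matters. Hadamard's formula
is applied only to smooth functions that do not depend on the domain.
\end{remark}

\begin{remark}[Lipschitz inner boundary]
It is noted in \cite[Sec.~2.1]{R} that $\Gamma$ need only be Lipschitz. This case also
follows. If $\VV\in\Theta$ vanishes near $\Sigma$, then for small $t$ the maps
$T_{t\VV}$ fix $\partial\Omega$ pointwise, so $\Omega_{t\VV}=\Omega$ and
$j'(0)[\VV]=0$. By linearity, we may thus assume that $\VV$ vanishes near $\Gamma$.
Both sides of \eqref{eq:key} involve $z$ only near the support of $\VV$. It then
suffices to apply Lemma~\ref{lem:key} to $(\eta u,\eta p)\in\HH^2\times\HH^2$, where
the smooth cutoff $\eta$ equals $1$ near that support and $0$ near $\Gamma$.
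\end{remark}

\section{Instability of the critical shape}\label{sec:hessian}

Suppose now that \eqref{eq:bernoulli} is solvable on the $\mathcal{C}^{1,1}$ domain
$\Omega$. Then the state $u$ is real, with $u=0$ and $\dn u=\lambda$ on $\Sigma$.
Moreover $p=0$, so $j'(0)=0$. For compactly supported $\VV,\WW\in\Theta$, the shape
Hessian is
\[
 d^2J(\Omega)[\VV,\WW]=\frac{d}{ds}\bigg|_{s=0}dJ(\Psi_s(\Omega))[\VV],
\]
where $\Psi_s$ is the flow of $\WW$.

Let $\dot u_V\in\HG$ be the derivative of $\theta\mapsto u^\theta$ at $0$ in the
direction $\VV$, and put $w_V=\im\dot u_V$. For real $w\in L^2(\Omega)$, let
$q=q(w)\in\HG\cap\HH^2$ solve \eqref{eq:adjoint} with $w$ in place of $u_2$. Define
\[
 K:L^2(\Omega)\to L^2(\Sigma),\qquad Kw=-\lambda(q_1+\kappa q_2)|_\Sigma .
\]
The next result recovers the formula of \cite[Prop.~4.4]{R} and the compactness
statement of \cite[Prop.~4.6]{R}.

\begin{proposition}
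We have
\[
 d^2J(\Omega)[\VV,\WW]=\intS{(Kw_W)\,V_n}=\intS{(KK^*W_n)\,V_n},
\]
and $KK^*$ is compact on $L^2(\Sigma)$. In particular, the Riesz operator
$\WW\mapsto KK^*W_n$ is compact from $H^{1/2}(\Sigma)^d$ to $H^{-1/2}(\Sigma)$.
\end{proposition}

\begin{proof}
By the chain rule, $dJ(\Psi_s(\Omega))[\VV]=j'(\Psi_s-\id)[\VV\circ\Psi_s]$. Since
$j'(0)=0$ and $\VV\circ\Psi_s\to\VV$ in $\Theta$, the Hessian exists and equals
$j''(0)[\VV,\WW]$. As $j(\theta)=\frac12\intO{I_\theta(\im u^\theta)^2}$ and
$\im u^0=0$, this is $\intO{w_Vw_W}$.

Fix $w$, and set $q=q(w)$ and $z=(u,q)$. By \eqref{eq:dz},
$\partial_z\LL(0,z)[(h,k)]=-\intO{w\,h_2}$ for $h,k\in\HG$. Differentiating
\eqref{eq:value} at $0$ therefore gives
$\partial_\theta\LL(0,z)[\VV]=\intO{w\,w_V}$. The second term in \eqref{eq:key}
vanishes because $\VV\cdot\nabla u$ is real. Formula \eqref{eq:Gcomplex} used no
equation for $p$, so it holds with $q$ in place of $p$, and its right side is then
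$Kw$. Hence
\[
 \intO{w\,w_V}=\intS{(Kw)\,V_n}\qquad\text{for all }w\in L^2(\Omega),
\]
that is, $w_V=K^*V_n$. Choosing $w=w_W=K^*W_n$ gives both formulas.

Finally, $w\mapsto q(w)$ is bounded from $L^2(\Omega)$ to $\HH^1$, the trace is compact
from $\HH^1$ to $L^2(\Sigma;\C)$, and $\kappa\in L^\infty(\Sigma)$. So $K$ is compact,
and hence so is $KK^*$. The last claim follows from the continuous embeddings
$H^{1/2}(\Sigma)\subset L^2(\Sigma)\subset H^{-1/2}(\Sigma)$.
\end{proof}

\section{Conclusions}\label{sec:end}

The CCBM shape gradient on $\mathcal{C}^{1,1}$ domains follows from the stationarity of
the Lagrangian, applied in two directions. The direction $(\dot u_V,0)$ identifies the
derivative of the cost with $\partial_\theta\LL$, and the direction
$(\VV\cdot\nabla u,\VV\cdot\nabla p)$ identifies $\partial_\theta\LL$ with a boundary
integral. The second direction is admissible because $u$ and $p$ are in $H^2$ and the
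moving boundary carries no Dirichlet condition. It would be natural to try the same
argument on other CCBM formulations, such as the cavity problem of \cite{ECAR} and the
Stokes free boundary problem of \cite{RN}.

\end{document}
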